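# A SHORT CONVERGENCE PROOF FOR AN INERTIAL ALGORITHM FOR BILEVEL PSEUDO-MONOTONE VARIATIONAL INEQUALITIES WITH NON-LIPSCHITZ MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Luo, Fan and Li for bilevel variational inequalities in a real Hilbert space. The lower-level problem is assumed to be solvable. Its mapping is pseudo-monotone and sequentially weakly continuous on the feasible set, and uniformly continuous on bounded sets. The upper-level mapping is strongly monotone and Lipschitz continuous. The proof rests on a one-step estimate that holds at every point of the space. It needs no preliminary bound on the iterates and no subsequence of them.

**Key Words and Phrases:** Bilevel variational inequality, pseudo-monotone mapping, Armijo line search, hybrid steepest descent, strong convergence.

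**2020 Mathematics Subject Classification:** 47J20, 47J25, 49J40, 65K15.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and mappings $A,F:H\to H$. Write
$$S=VI(C,A)=\{p\in C:\ \langle Ap,x-p\rangle\ge0\ \text{ for all }x\in C\}.$$
The bilevel variational inequality problem is to
$$\text{find } x^*\in S\ \text{ such that }\ \langle Fx^*,p-x^*\rangle\ge0\quad\text{for all }p\in S.\tag{BVIP}$$

For pseudo-monotone $A$ without a Lipschitz constant, Thong, Shehu and Iyiola [13] approximated points of $S$ by an Armijo search followed by a projection onto a half-space. The normal of this half-space is the direction used in projection and contraction methods [6, 12]. Luo, Fan and Li [9] added inertia and a hybrid steepest descent step. Their main result [9, Theorem 3.7] says that the resulting method, Algorithm 1 below, converges strongly to the solution of (BVIP).

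Their proof first bounds the iterates and then follows subsequences along which the distance to $x^*$ asymptotically fails to decrease. It uses six quoted lemmas: a contraction estimate, an error bound for sublevel sets, the sequence lemma of Saejung and Yotkaew [11], and three lemmas of [13] on the line search, the half-space and weak cluster points. The customary argument for such cluster points, found in Vuong [14] and in Boţ, Csetnek and Vuong [2], is itself fairly long. It treats $Ap=0$ separately, selects tolerances $\epsilon_k$ and matching indices, and perturbs the test point by $\epsilon_kAy_k/\|Ay_k\|^2$.

Another route is through general theorems on quasi-nonexpansive mappings. Those of Maingé [10] and of Aoyama and Kohsaka [1] rest on a similar subsequence analysis. Those of Yamada and Ogura [16], Cegielski and Zalas [3], and Gibali, Reich and Zalas [5] use regularity assumptions involving the distance to the fixed point set, which are not among the hypotheses here. In either case the line search must still be analysed. This leads to the following question.

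**Can the theorem be proved briefly from first principles, without these auxiliary results?**

We give such a proof. It makes three simplifications.

1. One inequality (Lemma 3.5) replaces the boundedness step, the subsequence analysis of the iterates and the lemma of [11]. After it, the theorem is a linear recursion.
2. Weak limits are identified by testing at a single point of a segment in $C$ (Lemma 3.3). This removes the tolerances, the perturbed test points and the case $Ap=0$.
3. The same lemma, applied to a constant sequence, shows that the line search terminates. We need neither an error bound nor a formula for the half-space projection.

Section 2 recalls elementary facts. Section 3 contains the proof and the attribution of its ingredients, and Section 4 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $G:H\to H$ is called

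1. *pseudo-monotone on $C$* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$ for $x,y\in C$;
2. *sequentially weakly continuous on $C$* if $y_k\in C$ and $y_k\rightharpoonup p$ imply $Gy_k\rightharpoonup Gp$;
3. *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for $x,y\in H$;
4. *$L$-Lipschitz continuous* if $\|Gx-Gy\|\le L\|x-y\|$ for $x,y\in H$.

Let $K\subset H$ be nonempty, closed and convex. Then $K$ is weakly closed, and the metric projection $P_K$ is nonexpansive. Among the points of $K$, the point $z=P_Kw$ is characterized by
$$\langle w-z,x-z\rangle\le0\quad\text{for all }x\in K.\tag{2.1}$$
Expanding the square gives
$$\|z-x\|^2+\|w-z\|^2\le\|w-x\|^2\quad\text{for all }x\in K.\tag{2.2}$$

Weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences. A mapping that is uniformly continuous on a ball is bounded there, because every radius splits into a fixed number of pieces on each of which the mapping varies by at most $1$.

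The next lemma is classical and serves only to define $x^*$. Its first step is Minty's lemma in the form given in [4].

**Lemma 2.2.** *Let $A$ be continuous and pseudo-monotone on $C$, with $S\neq\emptyset$. Let $F$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, where $0<\eta\le L$. Then (BVIP) has exactly one solution.*

*Proof.* We have $S=\{p\in C:\langle Av,v-p\rangle\ge0\text{ for all }v\in C\}$. The inclusion "$\subset$" is pseudo-monotonicity. For "$\supset$", take $v=p+s(x-p)$ with $x\in C$, divide by $s$ and let $s\downarrow0$. Thus $S$ is closed and convex. By (2.1), the solutions of (BVIP) are the fixed points of $G=P_S(I-\eta L^{-2}F)$. Since $\|Gx-Gy\|^2\le(1-\eta^2/L^2)\|x-y\|^2$, Banach's fixed point theorem applies. □

## 3. Main results

The following assumptions are in force throughout this section.

**Condition 3.1.**

1. $C$ is nonempty, closed and convex, and $S\ne\emptyset$.
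2. $A$ is pseudo-monotone and sequentially weakly continuous on $C$, and uniformly continuous on bounded subsets of $H$.
3. $F$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, where $0<\eta\le L$.
4. The numbers $\alpha_n\in(0,1)$ and $\theta_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$.

We denote the solution of (BVIP) by $x^*$. To each pair $w\in H$, $\lambda>0$ we attach the vectors
$$y=P_C(w-\lambda Aw),\qquad d=w-y-\lambda(Aw-Ay).\tag{3.1}$$
For a fixed $\mu\in(0,1)$, we say that $\lambda$ is *accepted at $w$* if
$$\lambda\langle Aw-Ay,w-y\rangle\le\mu\|w-y\|^2,\tag{3.2}$$
and *rejected at $w$* otherwise. In this notation the method of [9] reads as follows.

---

**Algorithm 1** (Luo, Fan and Li)

**Initialization.** Fix $\delta\ge0$, $\gamma,\tau>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $w_n=x_n+\delta_n(x_n-x_{n-1})$. Here $\delta_n=\min\{\delta,\theta_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\delta_n=\delta$ otherwise.

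**Step 2.** Let $\lambda_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $w_n$, and let $y_n,d_n$ be attached to $(w_n,\lambda_n)$.

**Step 3.** Put $z_n=P_{Q_n}w_n$, where $Q_n=\{x\in H:\langle d_n,x-y_n\rangle\le0\}$.

**Step 4.** Put $x_{n+1}=z_n-\alpha_n\tau Fz_n$.

---

**Remark 3.2.** These assumptions cover all cases of [9, Theorem 3.7]. There, $A$ is pseudo-monotone and uniformly continuous on all of $H$, and $\tau<2\eta/L^2$. In finite dimensions, [9] allows $A$ to be merely continuous and pseudo-monotone. Condition 3.1(2) then holds as well, because closed balls are compact and weak convergence is strong convergence.

We record two consequences of (3.1). First, if $w$ stays in a bounded set and $0<\lambda\le\gamma$, then $Aw$, $y$, $Ay$ and $d$ stay bounded. Second, $d-\lambda Ay=(w-\lambda Aw)-y$, so (2.1) gives
$$\langle d,x-y\rangle\le\lambda\langle Ay,x-y\rangle\quad\text{for all }x\in C.\tag{3.3}$$

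In the next three lemmas, sequences indexed by $k$ are arbitrary and need not come from the algorithm.

**Lemma 3.3.** *Let $w_k\rightharpoonup p$ and $\lambda_k\in(0,\gamma]$, and let $y_k,d_k$ be attached to $(w_k,\lambda_k)$. Then $p\in S$ in each of the following cases:*

(a) *$(w_k-y_k)/\lambda_k\to0$;*

(b) *$\lambda_k\to0$, and $\lambda_k$ is rejected at $w_k$ for every $k$.*

*Proof.* In case (b), rejection and the Cauchy–Schwarz inequality give
$$\mu\|w_k-y_k\|/\lambda_k\le\|Aw_k-Ay_k\|.$$
The right side is bounded, so $w_k-y_k\to0$. By uniform continuity, the right side then tends to $0$. Thus (b) implies (a).

Assume (a). Then $w_k-y_k\to0$, so $y_k\rightharpoonup p\in C$ and $Aw_k-Ay_k\to0$. Hence $d_k/\lambda_k\to0$, and (3.3) yields
$$\liminf_{k\to\infty}\langle Ay_k,x-y_k\rangle\ge0\quad\text{for all }x\in C.\tag{3.4}$$

Suppose that $\langle Ap,x-p\rangle<0$ for some $x\in C$. By continuity, we can fix $s\in(0,1)$ such that $v=p+s(x-p)\in C$ satisfies $\langle Av,x-p\rangle<0$. Then
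$$\langle Av,v-y_k\rangle\to s\langle Av,x-p\rangle<0.$$
By pseudo-monotonicity, $\langle Ay_k,v-y_k\rangle<0$ for large $k$. Using this and then weak continuity, we obtain
$$\langle Ay_k,x-y_k\rangle<\langle Ay_k,x-v\rangle\to(1-s)\langle Ap,x-p\rangle<0.$$
This contradicts (3.4), so $p\in S$. □

**Lemma 3.4.** *The search in Step 2 terminates at every $w\in H$, so Steps 2 and 3 define a mapping $T:H\to H$ with $z_n=Tw_n$. This mapping satisfies*
$$\|Tw-x^*\|^2+\|w-Tw\|^2\le\|w-x^*\|^2\quad\text{for all }w\in H.\tag{3.5}$$
*Moreover, if $w_k\rightharpoonup p$ and $w_k-Tw_k\to0$, then $p\in S$.*

*Proof.* If every $\gamma l^k$ were rejected at $w$, then Lemma 3.3(b) with $w_k=w$ would give $w\in S$. But then $y=w$ by (2.1), and (3.2) holds, a contradiction. So the search terminates. For the resulting $y,d$, the set $Q=\{x:\langle d,x-y\rangle\le0\}$ is closed and convex and contains $y$. Hence $Tw=P_Qw$ is defined.

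Since $x^*\in S$ and $y\in C$, pseudo-monotonicity gives $\langle Ay,x^*-y\rangle\le0$. Thus $x^*\in Q$ by (3.3), and (3.5) follows from (2.2).

For the last assertion, let $\lambda_k,y_k,d_k$ be produced by the search at $w_k$. By (3.2), the inequality $\langle d_k,Tw_k-y_k\rangle\le0$ and the boundedness of $\{d_k\}$,
$$(1-\mu)\|w_k-y_k\|^2\le\langle d_k,w_k-y_k\rangle\le\langle d_k,w_k-Tw_k\rangle\to0.$$
If $\inf_k\lambda_k>0$, then Lemma 3.3(a) applies. Otherwise $\gamma>\lambda_k\to0$ along a subsequence, and Lemma 3.3(b) applies to the rejected steps $\lambda_k/l$. □

The next estimate is the main step. Its threshold $\bar t$ does not depend on $w$.

**Lemma 3.5.** *For every $\varepsilon>0$ there is $\bar t>0$ such that*
$$\|(I-tF)Tw-x^*\|^2\le(1-\eta t)\|w-x^*\|^2+\varepsilon t\tag{3.6}$$
*for all $w\in H$ and $0<t\le\bar t$.*

*Proof.* Otherwise, for some $\varepsilon>0$, (3.6) fails at pairs $(w_k,t_k)$ with $0<t_k<1/\eta$ and $t_k\to0$. Put $z_k=Tw_k$, $b_k=\|z_k-x^*\|$ and $g=Fx^*$. The assumptions on $F$ give
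$$\langle Fz_k,z_k-x^*\rangle\ge\eta b_k^2+\langle g,z_k-x^*\rangle,\qquad\|Fz_k\|^2\le2L^2b_k^2+2\|g\|^2.$$
We use (3.5) and the failure of (3.6), and then expand the square:
$$\begin{aligned}
(1-\eta t_k)\big(b_k^2+\|w_k-z_k\|^2\big)+\varepsilon t_k
&<\|z_k-x^*-t_kFz_k\|^2\\
&\le(1-2\eta t_k+2L^2t_k^2)b_k^2+2t_k\langle g,x^*-z_k\rangle+2t_k^2\|g\|^2.
\end{aligned}$$
Rearranging and dividing by $t_k$, we get
$$(\eta-2L^2t_k)b_k^2+\frac{1-\eta t_k}{t_k}\|w_k-z_k\|^2+\big(\varepsilon-2t_k\|g\|^2\big)<2\langle g,x^*-z_k\rangle.$$
Hence, for large $k$,
$$\eta b_k^2+\frac{\|w_k-z_k\|^2}{t_k}+\varepsilon\le4\langle g,x^*-z_k\rangle\le4\|g\|b_k.\tag{3.7}$$

We use the three terms on the left of (3.7) in turn. The first shows that $\{z_k\}$ is bounded. The second then shows that $w_k-z_k\to0$. So, along a subsequence, $w_k$ and $z_k$ have a common weak limit $p$, and $p\in S$ by Lemma 3.4. The third term now gives $\varepsilon\le4\langle Fx^*,x^*-p\rangle\le0$, a contradiction. □

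**Theorem 3.6.** *Under Condition 3.1, Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to the unique solution $x^*$ of (BVIP).*

*Proof.* The algorithm is well defined by Lemma 3.4. Put $t_n=\tau\alpha_n$ and $a_n=\|x_n-x^*\|^2$, so that $x_{n+1}=(I-t_nF)Tw_n$. Step 1 ensures $\|w_n-x_n\|\le\theta_n$. Since $2\sqrt{a_n}\le1+a_n$,
$$\|w_n-x^*\|^2\le(\sqrt{a_n}+\theta_n)^2\le(1+\theta_n)(a_n+\theta_n).$$

Fix $\varepsilon>0$ and take $\bar t$ from Lemma 3.5. Choose $N$ such that $t_n\le\min\{\bar t,1/\eta\}$ and $\theta_n\le\min\{\eta/2,\varepsilon\}\,t_n$ for all $n\ge N$. For these $n$, (3.6) gives
$$a_{n+1}\le(1-\eta t_n)(1+\theta_n)(a_n+\theta_n)+\varepsilon t_n\le\Big(1-\frac{\eta t_n}{2}\Big)a_n+2\varepsilon t_n.$$
Subtracting $4\varepsilon/\eta$ and iterating, we obtain
$$a_{n+1}-\frac{4\varepsilon}{\eta}\le\Big(1-\frac{\eta t_n}{2}\Big)\Big(a_n-\frac{4\varepsilon}{\eta}\Big)\le\dots\le a_N\prod_{j=N}^n\Big(1-\frac{\eta t_j}{2}\Big).$$
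The product tends to $0$ because $\sum_jt_j=\infty$. Thus $\limsup_n a_n\le4\varepsilon/\eta$ for every $\varepsilon>0$, and $x_n\to x^*$. □

The Halpern and viscosity variants [9, Corollaries 3.8 and 3.10] follow together. The former is the case of constant $f$.

**Corollary 3.7.** *Assume parts (1), (2) and (4) of Condition 3.1, and let $f:H\to H$ be a contraction with constant $\kappa\in[0,1)$. Replace Step 4 by $x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)z_n$. Then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_Sf(x^*)$.*

*Proof.* Apply Theorem 3.6 with $F=I-f$, $\eta=1-\kappa$, $L=1+\kappa$ and $\tau=1$. By (2.1), (BVIP) becomes $x^*=P_Sf(x^*)$. □

**Remark 3.8.** Several ingredients come from earlier work.

- The two half-space inequalities in the proof of Lemma 3.4 are those of [13, Lemma 3.2]. Passing to the last rejected step is standard for Armijo searches.
- Inequality (3.4) is also the starting point in [2, 14], and moving along a segment is Minty's device.
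- Viewing the method as hybrid steepest descent for a quasi-nonexpansive mapping follows [1, 3, 5, 16]. Arguments with a fixed tolerance appear in [3, 16] under their regularity assumptions.
- Turning weak compactness into a uniform $\varepsilon$-statement about approximate fixed points is familiar from Kohlenbach [7] and Körnlein [8], who treat nonexpansive mappings.
- The last display in the proof of Theorem 3.6 is the computation behind Xu's lemma [15].

We know of no earlier source for the global estimate (3.6) and its proof through (3.7), or for the one-point argument that follows (3.4).

## 4. Conclusions

Under Condition 3.1, which covers the hypotheses of [9], the strong convergence of Algorithm 1 follows from three short lemmas and a linear recursion. The only outside tools are basic facts on projections and weak convergence, and Banach's theorem for the existence of $x^*$. Inertia enters only through the bound $\|w_n-x_n\|\le\theta_n$. Since the algorithm is unchanged, we refer to [9, Section 4] for numerical examples.
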